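# ALTERNATING IS NEAR-OPTIMAL: HIGH-ACCURACY TUNING FROM VALIDATION VALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Joint Descent trains variables $x$ by gradient steps while tuning $n_y$ hyperparameters $y$ by function evaluations. When both steps use one loss with condition number $\kappa$, it improves the $\tilde O(n_y\kappa)$ cost of repeated retraining to $\tilde O(n_y\sqrt\kappa)$. We show that this gain can vanish when the evaluations come from a validation loss whose gradient is unavailable. This happens even if the two losses differ by a linear function of arbitrarily small slope $\eta$, and all objectives are smooth and strongly convex. For sufficiently large $\kappa$, enough trainable variables, and accuracy $\epsilon\le\eta^2/\mathrm{poly}(\kappa,n_y)$, every randomized algorithm needs $\Omega(n_y\min\{n_y,\sqrt\kappa\}\sqrt\kappa\log(\eta^2/\epsilon))$ queries. Retraining from scratch matches this up to logarithms. If also $n_y\ge\kappa^{20}$ and $\eta^2/\epsilon$ is polynomial in $n_y$, the complexity is $\Theta(n_y\kappa\log^2(\eta^2/\epsilon))$, so the classical bound is tight including both logarithms.

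## 1 INTRODUCTION

The simplest way to tune a model is to retrain it for each setting proposed by a zeroth-order optimizer. The cost is the length of a training run times the number of settings. The Joint Descent paper [JD] avoids this product for a jointly strongly convex loss: its accelerated algorithm, AJD, mixes the two kinds of steps and saves a factor of about $\sqrt\kappa$.

That analysis uses the same loss for training and tuning. Methods such as Population-based Training (Jaderberg et al., 2017) differentiate a training loss but evaluate a separate validation score. We ask whether any algorithm can keep the saving in that setting.

Known lower bounds explain each factor of the classical cost separately. One quadratic training problem needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ gradients, even with randomization (Dereziński et al., 2026). Minimization from exact values in dimension $d$ needs $\Omega(d\min\{d,\sqrt\kappa\})$ queries (Dorn et al., 2026), which strengthens a deterministic bound of Wu et al. (2026). Dorn et al. also treat mixed oracles, but those bounds count only function values. Placing the hard instances side by side gives the sum of the two costs.

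Nested methods for mixed oracles give upper bounds (Gladin et al., 2021). Lower bounds for bilevel optimization (Ji & Liang, 2021; Chen et al., 2025) do couple the two levels. They allow gradients of the outer loss, however, and contain no factor of $n_y$. To our knowledge, the full product was not previously known to be necessary.

### 1.1 Our setup

Let $f$ be the training loss and $F$ the validation loss, both on $\mathbb R^{n_x}\times\mathbb R^{n_y}$. The tuning problem is

$$\min_y\ \Phi(y):=F(x^*(y),y),\qquad x^*(y)=\arg\min_x f(x,y).\tag{1}$$

A query at any point $(x,y)$ returns, exactly, either:

1. the training gradient $\nabla_xf(x,y)$, or
2. the validation value $F(x,y)$.

The case $F=f$ is the model of [JD]. We let $F-f$ be $\eta$-Lipschitz, normalize strong convexity to 1, and write $\Lambda=\eta^2/\epsilon$.

### 1.2 Our contributions

We prove that the costs of training and tuning multiply.

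**Theorem 1** (Informal Restatement of Theorem 7)**.** *Let $\kappa$ exceed an absolute constant, let $\Lambda\ge\mathrm{poly}(\kappa,n_y)$, and let $n_x\ge\mathrm{poly}(\kappa,n_y,\log\Lambda)$. When $f$ and $\Phi$ have condition number at most $\kappa$, solving (1) requires*

$$\Omega\Big(\underbrace{n_y\min\{n_y,\sqrt\kappa\}}_{\text{tuning}}\cdot\underbrace{\sqrt\kappa\log\Lambda}_{\text{training}}\Big)$$

*queries in the worst case. If $n_y\ge\kappa^{20}$, it requires $\Omega(n_y\kappa\log n_y\log\Lambda)$ queries.*

The bounds cover all randomized algorithms, including those that use warm starts, early stopping or populations of models. They hold even if each query also reveals the value and full gradient of $f$.

The main new step is a reduction, Theorem 5. It shows that $q$ queries can be simulated with only $O(q/(\sqrt\kappa\log\Lambda))$ linear measurements of the tuning objective. An algorithm thus learns about one real number per training run, however it interleaves the runs.

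The result has three limits. It needs $\nabla_xF$ to be unavailable. It concerns accuracy well below $\eta^2$, with a large exponent that we do not optimize. The bounds match up to constants only when $n_y\ge\kappa^{20}$ and $\Lambda=n_y^{O(1)}$, and otherwise up to powers of $\log\Lambda$.

## 2 PRELIMINARIES

Write $d=n_y$. Let $\mathbb S^d$ be the space of symmetric matrices with the Frobenius inner product, and let $D=d(d+1)/2$ be its dimension. We use $\|\cdot\|$ for Euclidean and operator norms, and $\mathrm{vol}(v_1,\dots,v_J)$ for the square root of the Gram determinant. Implied constants are absolute.

**Definition 2.** *A pair $(f,F)$ is $(\kappa,\eta)$-regular if $f$ and $\Phi$ are 1-strongly convex and $\kappa$-smooth, $F-f$ is $\eta$-Lipschitz, and the minimizer $z_f=(x_f,y_f)$ of $f$ has norm at most $\eta$. An algorithm solves (1) if, for every such pair, its output satisfies $\Phi(\hat y)-\min\Phi\le\epsilon$ with probability at least $2/3$.*

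Algorithms are measurable functions of a random seed and the past answers, defined on all histories, with a fixed query budget. Replacing $f,F$ by $r^2f(\cdot/r),r^2F(\cdot/r)$ changes $(\eta,\epsilon)$ to $(r\eta,r^2\epsilon)$. The complexity therefore depends on these two parameters only through $\Lambda$.

A $\mathrm{GOE}(m)$ matrix is $W=\sqrt{2/m}\sum_i\xi_iX_i$, where $(X_i)$ is an orthonormal basis of $\mathbb S^m$ and the $\xi_i$ are independent standard Gaussians. For $0<\delta\le1/4$, put $a_\delta=(1-\delta)+(1-\delta)^{-1}$. With probability at least $1-2e^{-m\delta^4/16}$ (Davidson & Szarek, 2001),

$$\|W\|<2+\delta^2/2,\quad\text{and hence}\quad\tfrac12\delta^2I\preceq a_\delta I-W\preceq5I.\tag{2}$$

### 2.1 Joint vs alternating guarantees

At coarse accuracy the validation loss can be ignored. Let $g(y)=f(x^*(y),y)-\min f$ and $u(y)=\|(x^*(y),y)-z_f\|$. Then $g\ge u^2/2$, so

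$$u^2/2-\eta u\le\Phi(y)-\Phi(y_f)\le g+\eta u\le2g+\eta^2/2.\tag{3}$$

It follows that $\Phi(y)-\min\Phi\le2g(y)+\eta^2$. Given values of $f$, AJD thus reaches accuracy $2\eta^2$ in $\tilde O(d\sqrt\kappa)$ queries. For finer accuracy, retraining gives the classical bound.

**Proposition 3.** *Let $\kappa\ge2$ and $\Lambda\ge4\kappa d$. Retraining from scratch for each $y$ solves (1) with $O(d\kappa\log^2\Lambda)$ queries. With a cutting-plane tuner, it uses $d^2\sqrt\kappa\,\mathrm{polylog}\,\Lambda$ queries.*

Proofs of the numbered results are in the appendix.

## 3 JOINT OPTIMIZATION LOWER BOUNDS

Throughout this section, for a sufficiently large absolute constant $C$, assume

$$\kappa\ge C,\qquad\Lambda\ge(\kappa d)^C,\qquad n_x\ge N:=\lceil p^8\rceil,\quad\text{where }p=\kappa d\log\Lambda.\tag{4}$$

### 3.1 From queries to measurements

Fix a smooth radial cutoff $\chi$ that equals 1 for $\|v\|\le2$ and 0 for $\|v\|\ge3$, with the same profile in every dimension. Set $\psi(y)=\frac12\chi(y)yy^\top$. There is an absolute constant $C_0\ge8$ such that $y\mapsto\langle\Theta,\psi(y)\rangle$ has Hessian norm at most $C_0\|\Theta\|/8$ for all $\Theta\in\mathbb S^d$.

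In the **measurement problem**, a matrix $A$ with $2I\preceq A\preceq(\kappa/C_0)I$ is hidden. An algorithm adaptively chooses matrices $X\in\mathbb S^d$ and receives $\langle X,A\rangle$. For every such $A$, it must output $\hat y$ with $\|\hat y-A^{-1}e_1\|\le1/(\kappa d)$ with probability at least $3/5$.

We hide $A$ in a vector $c$ and let $F=f+\langle c,x\rangle$. All trained models $x^*(y)$ lie in a subspace $E$. The component of $c$ in $E$ encodes $A$, and its other component is large Gaussian noise. A linear combination of queries is informative only if it lies very close to $E$. The next lemma limits how many independent combinations can do so.

**Lemma 4.** *Let $0<\delta\le1/4$, let $B:\mathbb S^d\to\mathbb R^N$ be a fixed linear isometry, and let $M\sim\mathrm{GOE}(N)$. Let $P$ be the orthogonal projection onto $E^\perp$, where $E=(a_\delta I-M)^{-1}\mathrm{range}(B)$. An algorithm adaptively chooses orthonormal $u_1,\dots,u_q$, using the products $Mu_t$ and randomness independent of $M$. Suppose $N\delta^6/q$ exceeds a sufficiently large multiple of $D+q$. Then, except with probability $O(q)e^{-\Omega(N\delta^6/q)}$, all $v_1,\dots,v_J\in\mathrm{span}(u_1,\dots,u_q)$ satisfy*

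$$\mathrm{vol}(v_1,\dots,v_J)\le(5/\delta^2)^Je^{4\delta q}\,\mathrm{vol}(Pv_1,\dots,Pv_J).\tag{5}$$

We now build the instance. Set

$$\delta=7/\sqrt\kappa,\qquad\omega=(\kappa d)^{-3},\qquad\sigma=\Lambda^{1/4}.$$

By rescaling, take $\epsilon=\omega^2$ and $\eta=\omega\sqrt\Lambda$. We may take $n_x=N$, since extra variables $x'$ can be given the loss $\|x'\|^2/2$.

Independently draw $M\sim\mathrm{GOE}(N)$, $\xi\sim\mathcal N(0,I_N)$, and $\Xi\in\mathbb S^d$ uniform on a centered cube of side $\omega$. Define

$$H=4\delta^{-2}(a_\delta I-M),\qquad\Gamma=\omega^{-1}H^{-1}B(B^\top H^{-2}B)^{-1},\qquad\Theta=A-2I+\Xi,$$

$$\phi(y)=\|y\|^2-\langle e_1,y\rangle+\tfrac\kappa4(\|y\|-1)_+^2,\qquad c=\Gamma\Theta+\sigma P\xi.$$

The losses are

$$f(x,y)=\tfrac12x^\top Hx+\phi(y)-\omega\chi(x)\langle x,B\psi(y)\rangle,\qquad F(x,y)=f(x,y)+\langle c,x\rangle.\tag{6}$$

The answers $f,\nabla f,F$ at $(x,y)$ can be computed from $Mx$ and $\langle c,x\rangle$. We can therefore regard a tuning algorithm as choosing orthonormal $u_1,\dots,u_q$ and receiving $(Mu_t,\langle c,u_t\rangle)$. Algorithm 1 simulates these answers. It measures $A$ only when the noise would not conceal the part of the signal that it does not yet know.

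> **Algorithm 1: Simulation by Measurements**
>
> **Input:** a tuning algorithm with $q$ queries; threshold $\tau=1/(100q\kappa d)$
>
> Draw $M$ and $\Xi$. Stop if $M$ violates (2). Set $\mathcal V=\{0\}\subset\mathbb S^d$.
>
> **for** $t=1,\dots,q$ **do**
>
> - **Orthogonalize:** Receive $u_t$. Stop if $Pu_1,\dots,Pu_t$ are dependent. Otherwise choose $v_t\in\mathrm{span}(u_1,\dots,u_t)$ so that $Pv_1,\dots,Pv_t$ is their Gram–Schmidt basis. Set $X_t=\Gamma^\top v_t/\sigma$.
> - **Measure:** If $\mathrm{dist}(X_t,\mathcal V)>\tau$, measure $\langle X_t,A\rangle$ and replace $\mathcal V$ by $\mathrm{span}(\mathcal V,X_t)$.
> - **Answer:** Draw $Y_t\sim\mathcal N(\langle\mathrm{proj}_{\mathcal V}X_t,\Theta\rangle,1)$. Return $Mu_t$ and the value of $\langle c,u_t\rangle$ implied by $\langle c,v_j\rangle=\sigma Y_j$ for $j\le t$.
>
> **return** the output of the tuning algorithm

**Theorem 5.** *Assume (4). If an algorithm solves (1) with $q\le p^2$ queries, then the measurement problem can be solved with at most $140\,q/(\sqrt\kappa\log\Lambda)$ measurements.*

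### 3.2 Counting measurements

The simulation makes general linear measurements, so a lower bound for function values does not apply directly. We need the following bounds.

**Proposition 6.** *For $\kappa\ge C$, the measurement problem requires*

*(a) $\Omega(d\min\{d,\sqrt\kappa\})$ measurements for every $d$;*

*(b) $\Omega(d\sqrt\kappa\log d)$ measurements if $d\ge\kappa^{20}$.*

Part (a) follows the Wishart argument of Dorn et al. (2026), whose key inequality covers general measurements. Part (b) supplies the extra logarithm. It shows that $d/16$ measurements remove only an $O(1/\sqrt\kappa)$ fraction of the posterior variance of the solution, up to a small additive error.

**Theorem 7.** *Assume (4). Every randomized algorithm that solves (1) makes*

$$\Omega\big(n_y\min\{n_y,\sqrt\kappa\}\sqrt\kappa\log\Lambda\big)$$

*queries. If $n_y\ge\kappa^{20}$, it makes $\Omega(n_y\kappa\log n_y\log\Lambda)$ queries. Both bounds hold even if $F-f$ is linear in $x$ and independent of $y$, and each query returns all of $f,\nabla f,F$.*

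*Proof.* If $q>p^2$, both bounds are immediate. Otherwise combine Theorem 5 with Proposition 6. The reduction uses only the instances (6) and simulates all three answers. ∎

## REFERENCES

[JD] Anonymous. Joint Descent: Training and tuning simultaneously. Manuscript.

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

L. Chen, K. Ji, and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, 2025.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

M. Dereziński, E. Epperly, and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

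E. Gladin et al. Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434, 2021.

M. Jaderberg et al. Population based training of neural networks. arXiv:1711.09846, 2017.

K. Ji and Y. Liang. Lower bounds and accelerated algorithms for bilevel optimization. arXiv:2102.03926, 2021.

Y. T. Lee, A. Sidford, and S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.

R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 2009.

M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

W. Wu et al. Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization. arXiv:2609.18728, 2026.

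## A PROOF OF PROPOSITION 3

Rescale to $\eta=1$ and $\epsilon=1/\Lambda$. By (3), the minimizer of $\Phi$ has $u\le2$, so its norm is at most 3. Hence $\Phi(0)-\min\Phi\le9\kappa/2$.

The map $x^*$ is $\kappa$-Lipschitz. If $\|x-x^*(y)\|\le r$, then $|F(x,y)-\Phi(y)|\le\kappa r^2/2+r$. For $\|y\|=O(\Lambda)$, we thus obtain $\Phi(y)$ to any accuracy $\Lambda^{-O(1)}$ from $O(\sqrt\kappa\log\Lambda)$ accelerated gradient steps and one validation value. With accuracy $\Lambda^{-8}$ and forward differences of step $\Lambda^{-4}$, $d+1$ such runs give $\nabla\Phi(y)$ with error at most $\zeta=2\Lambda^{-3}$.

Accelerated gradient descent from $y_0=0$, with gradient errors at most $\zeta$, satisfies

$$\sqrt{\Phi(y_k)-\min\Phi}\le(1-\kappa^{-1/2})^{k/2}\sqrt{2(\Phi(0)-\min\Phi)}+3\sqrt\kappa\,\zeta$$

(Schmidt et al., 2011, Proposition 4). By induction, all its query points have norm $O(\sqrt\kappa)$. After $O(\sqrt\kappa\log\Lambda)$ steps the gap is at most $\epsilon$, which proves the first bound.

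For the second, Lee et al. (2018) minimize a convex function on a ball to relative accuracy $\epsilon'$, with constant probability, from $d^2\,\mathrm{polylog}(d/\epsilon')$ values of relative accuracy $(\epsilon'/d)^{O(1)}$. Apply this to $\Phi$ on the ball of radius 3, where it varies by $O(\kappa)$. Repeat a constant number of times and keep the best output. ∎

## B PROOF OF LEMMA 4

Put $\rho=1-\delta$ and $\nu=\delta^3/(2\sqrt q)$. Define

$$g_t=Mu_t-\sum_{j<t}\langle Mu_j,u_t\rangle u_j.$$

Given the past, the compression of $M$ to $\{u_1,\dots,u_{t-1}\}^\perp$ keeps its original Gaussian law. This is the conditioning argument of Simchowitz et al. (2018). So $g_t$ is a centered Gaussian on that space, with covariance $(I+u_tu_t^\top)/N$.

Let $K_t$ be the span of $\mathrm{range}(B)$, $u_1,\dots,u_t$ and $Mu_1,\dots,Mu_{t-1}$. It is determined by the past and has dimension at most $D+2q$. Write the component of $g_t$ orthogonal to $K_t$ as $\beta_tz_t$, with $\beta_t>0$ and $\|z_t\|=1$.

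By Gaussian concentration, except with probability $O(q)e^{-\Omega(N\nu^2)}$, every $t$ satisfies $|\beta_t-1|\le\nu/2$ and $\|\mathrm{proj}_{K_t}g_t\|\le\nu/2$, and $M$ satisfies (2). We work on this event, where $\|g_t-z_t\|\le\nu$.

Let $U$ and $Z$ have columns $u_t$ and $z_t$, and set $S=Z^\top U$. The definition of $K_t$ gives the following facts:

- $Z^\top Z=I$ and $Z^\top B=0$.
- $S$ is strictly upper triangular, and $\|S\|\le1$.
- $Z^\top MU$ is upper triangular with diagonal $(\beta_t)$.

For $j<t$ we have $\langle Mu_j,u_t\rangle=\langle g_j,u_t\rangle$. Therefore $\|MU-Z-US\|_F\le2\nu\sqrt q=\delta^3$, and

$$L:=\rho Z^\top(M-a_\delta I)U=(\rho I-S)(I-\rho S)+\mathcal E,\qquad\|\mathcal E\|\le\delta^3.$$

The matrix $(\rho I-S)(I-\rho S)^{-1}$ is a contraction. This classical fact about Blaschke factors follows from

$$\|(I-\rho S)v\|^2-\|(\rho I-S)v\|^2=(1-\rho^2)(\|v\|^2-\|Sv\|^2)\ge0.$$

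Since $\|(I-\rho S)^{-1}\|\le1/\delta$, the matrix $\tilde L=L(I-\rho S)^{-2}$ has norm at most $1+\delta\le1/\rho$. By triangularity,

$$\det\tilde L=\rho^q\prod_t\beta_t\ge\rho^{2q}.$$

The product of its $J$ smallest singular values is therefore at least $\rho^{3q}\ge e^{-4\delta q}$. Consequently $L^{-1}=(I-\rho S)^{-2}\tilde L^{-1}$ expands $J$-dimensional volumes by at most $\delta^{-2J}e^{4\delta q}$.

Finally, $Z^\top(M-a_\delta I)$ vanishes on $E$, because $Z^\top B=0$. Every $v\in\mathrm{range}(U)$ thus satisfies

$$v=\rho\,UL^{-1}Z^\top(M-a_\delta I)Pv.$$

Since $\|M-a_\delta I\|\le5$, inequality (5) follows. ∎

## C PROOF OF THEOREM 5

Fix an admissible $A$. For large $C$, (4) gives $p\le\Lambda^{1/1000}$. The matrix $M$ satisfies (2) with probability at least $0.99$. In that case $2I\preceq H\preceq(\kappa/2)I$, and the singular values of $\Gamma$ lie in $[1,\kappa/\omega]$. We also have

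$$\|\Xi\|_F\le\omega d\le\tfrac12,\qquad\|\Theta\|\le\kappa/C_0,\qquad\|\Theta\|_F\le\kappa d,\qquad\|\Gamma\Theta\|\le\sigma.$$

**Step 1: the instance is regular.** All the functions in (6) have Lipschitz gradients, so it suffices to bound their Hessians off the set $\|y\|=1$.

The Hessian of $(\|y\|-1)_+^2$ lies between $0$ and $2I$, and is at least $I$ when $\|y\|\ge2$. The maps $\psi$ and $x\mapsto\chi(x)x$ have norm $O(1)$, as do their first two derivatives along unit vectors. The coupling term in $f$ thus has Hessian norm $O(\omega)$, and $I\preceq\nabla^2f\preceq\kappa I$. Since $\nabla f(0)=(0,-e_1)$, we get $\|z_f\|\le1\le\eta$.

The point $\omega H^{-1}B\psi(y)$ has norm $O(\omega)$, so $\chi=1$ near it. It is stationary for $f(\cdot,y)$ and hence equals $x^*(y)$. It lies in $E$, and $\omega B^\top H^{-1}\Gamma=I$, so $\langle c,x^*(y)\rangle=\langle\Theta,\psi(y)\rangle$. Therefore

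$$\Phi=\Phi_0-\tfrac12\omega^2\langle B\psi,H^{-1}B\psi\rangle,\qquad\Phi_0=\phi+\langle\Theta,\psi\rangle.$$

The difference $\Phi-\Phi_0$ has value and Hessian $O(\omega^2)$. For $\|y\|\le2$ we have $\nabla^2\Phi_0\succeq A+\Xi\succeq\frac32I$. Elsewhere $\nabla^2\Phi_0\succeq(2+\kappa/4-\kappa/8)I$. Everywhere $\nabla^2\Phi_0\preceq(2+5\kappa/8)I$. So $\Phi$ is 1-strongly convex and $\kappa$-smooth.

With probability at least $0.99$, $\|\xi\|\le10\sqrt N$. Then $\|c\|\le11\sigma\sqrt N\le\eta$, and the pair is regular.

**Step 2: tuning solves the linear system.** The minimizer of $\Phi_0$ is $y^\circ=(A+\Xi)^{-1}e_1$, since this point lies in the unit ball. If $\Phi(\hat y)-\min\Phi\le\omega^2$, strong convexity gives $\|\hat y-y^\circ\|=O(\omega)$. Hence

$$\|\hat y-A^{-1}e_1\|=O(\omega d)\le1/(\kappa d).$$

**Step 3: the volume bound holds.** Lemma 4 does not apply directly, since $c$ depends on $M$. Consider a reference experiment in which $c\sim\mathcal N(0,\sigma^2I)$ is independent of $M$, and answers are still computed by (6). There the lemma applies. Since $N\delta^6/q\ge p^3$, inequality (5) fails with probability $e^{-\Omega(p^3)}$.

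Fix $M$ satisfying (2). In both experiments, the components of $c$ in $E$ and $E^\perp$ are independent, and the second has the same law. In the real experiment, the first has density at most $\omega^{-D}$ and is supported in the ball of radius $\sigma$. The reference density on that ball is at least $(5\sigma)^{-D}$. The likelihood ratio is thus at most

$$(5\sigma/\omega)^D\le\Lambda^D\le e^{p^2}.$$

So in the real experiment, the probability that (2) holds and (5) fails is at most $e^{p^2-\Omega(p^3)}\le0.01$.

**Step 4: few measurements are needed.** Apply the Orthogonalize and Measure rules to the real transcript, and suppose (2) and (5) hold. Then $P$ is injective on the span of the queries, so the rules never stop early.

Let $t_1,\dots,t_J$ be the measurement times. Each $X_{t_i}$ is at distance more than $\tau$ from the span of its predecessors, and the vectors $Pv_{t_i}$ are orthonormal. By (5),

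$$\tau^J\le\mathrm{vol}(X_{t_1},\dots,X_{t_J})\le\Big(\frac{5\|\Gamma\|}{\sigma\delta^2}\Big)^Je^{4\delta q}.$$

Our parameters give $\sigma\tau\delta^2/(5\|\Gamma\|)\ge\Lambda^{1/4}p^{-9}\ge\Lambda^{1/5}$. Hence

$$J\le\frac{20\delta q}{\log\Lambda}=\frac{140\,q}{\sqrt\kappa\log\Lambda}.\tag{7}$$

**Step 5: the simulation is accurate.** Condition on $M$, $\Xi$ and the seed. In the real experiment,

$$Y_t:=\langle c,v_t\rangle/\sigma=\langle X_t,\Theta\rangle+\langle\xi,Pv_t\rangle.$$

The unit vector $Pv_t$ is determined by the past and is orthogonal to its predecessors. Given the past, $Y_t$ therefore has law $\mathcal N(\langle X_t,\Theta\rangle,1)$.

On the same history, Algorithm 1 changes this mean by at most $\tau\|\Theta\|_F\le1/(100q)$. It can compute its own mean, since it knows $\Xi$ and has measured $A$ on $\mathcal V$. Coupling step by step, the two transcripts have total variation distance at most $0.01$.

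Thus, with probability at least $2/3-0.04>3/5$, Algorithm 1 returns an accurate answer and satisfies (7). Stopping it before it exceeds that budget proves the theorem. ∎

## D PROOF OF PROPOSITION 6

In both parts we draw $A$ at random. We may then fix the seed and assume that the algorithm makes exactly $T<D$ orthonormal measurements. Write $\mathbb E_t$ for expectation given the first $t$ answers. Adaptive orthonormal coordinates preserve Lebesgue measure, so the posterior is the prior density restricted to the affine subspace consistent with those answers.

### D.1 Every dimension

At least one measurement is needed to separate $A=2I$ from $A=4I$. We may therefore assume that $d$ exceeds any fixed constant.

Let $\ell=\lceil C_1\max\{1,d/\sqrt\kappa\}\rceil$ for a large constant $C_1$. For $d$ and $\kappa$ large enough, $d\ge72\ell$. Put $n=d+\ell+1$ and $W=GG^\top$, where $G$ is a standard Gaussian $d\times n$ matrix. The density of $W$ is proportional to $\det(W)^{\ell/2}e^{-\mathrm{tr}W/2}$ on the positive definite cone. Moreover $\mathbb EW=nI$ and $\mathbb EW^{-1}=I/\ell$.

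We use the inequality of Dorn et al. (2026, Theorem A.1). For this density, restricted to any affine subspace that meets the cone and then normalized,

$$\mathbb E[W^{-1}]\preceq\Big(1+\frac{d+1}{\ell}\Big)(\mathbb EW)^{-1}.$$

With $P=\ell\,\mathbb E_TW^{-1}$ and $Q=\mathbb E_TW/n$, this says $Q\preceq P^{-1}$.

Integrate by parts on the subspace, using the vector field $W-\mathbb E_TW$. The density vanishes on the boundary and decays exponentially, so

$$D-T=\mathbb E_T\big\langle W-\mathbb E_TW,\ \tfrac12I-\tfrac\ell2W^{-1}\big\rangle=\tfrac n2\mathrm{tr}(PQ)-\tfrac{\ell d}2.$$

Thus $\mathrm{tr}(PQ)=d-2T/n$.

In an eigenbasis of $P$, let $p_i$ and $q_i$ be the diagonal entries of $P$ and $Q$, with $p_1=\|P\|$. Since $p_iq_i\le1$, we have $p_i+q_i\ge2p_iq_i$ and $p_1+q_1\ge p_1-2+2p_1q_1$. Summing, and using $\mathbb E\,\mathrm{tr}(P+Q)=2d$, gives

$$\mathbb E\|P\|\le2+4T/n.\tag{8}$$

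We next show that success forces $\|P\|$ to be large. Let $u$ be the unit vector along $W^{-1}e_1$. For an absolute $c_1>0$, with probability at least $0.9$,

$$(c_1\ell^2/d)I\preceq W\preceq9dI,\qquad u^\top Wu\le4\ell^2/d.$$

The first statement is the usual bound on extreme singular values (Davidson & Szarek, 2001; Rudelson & Vershynin, 2009). For the second, block inversion gives

$$u^\top Wu=\frac{W_{11}-W_{12}W_{22}^{-1}W_{21}}{1+\|W_{22}^{-1}W_{21}\|^2}.$$

The numerator is chi-squared with $\ell+2$ degrees of freedom. The squared norm is a ratio of chi-squared variables with $d-1$ and $\ell+3$ degrees of freedom (Muirhead, 1982, §3.2). The claim follows by concentration.

On this event, $A=2dW/(c_1\ell^2)$ is admissible if $C_1$ is large enough. Since $\|A^{-1}e_1\|\ge1/\kappa$, a successful output has a direction $\hat u$ with $\|\hat u-u\|\le2/d$. Then

$$\|W^{1/2}\hat u\|\le(2\ell+6)/\sqrt d\le3\ell/\sqrt d,$$

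so $\hat u^\top W^{-1}\hat u\ge d/(9\ell^2)$. This occurs with probability at least $1/2$. As $\hat u$ is determined by the answers, $\mathbb E\|P\|\ge d/(18\ell)$. By (8),

$$T\ge d^2/(144\ell)=\Omega(d\min\{d,\sqrt\kappa\}).\qquad∎$$

### D.2 High dimension

Let $\gamma=\sqrt{20C_0/\kappa}\le1/300$, so that $d\ge\gamma^{-40}$. Put $a=a_\gamma$ and $K=2/\gamma^2$. Draw $W\sim\mathrm{GOE}(d)$ and set $A=4\gamma^{-2}(aI-W)$. It is admissible on the event (2), whose complement has probability at most $2e^{-d^{0.9}/16}$. We show that

$$T=k\lfloor d/16\rfloor,\qquad k=\lfloor\log d/(6000\gamma)\rfloor$$

measurements do not suffice.

Let $R$ be the matrix $(aI-W)^{-1}$ computed after clipping the eigenvalues of $W$ to $[-2-\gamma^2/2,\,2+\gamma^2/2]$. Then $I/5\preceq R\preceq KI$, and $R$ is $K^2$-Lipschitz in $W$ for the Frobenius norm. Set $b=\gamma^2e_1/4$ and $y=Rb$. Then $\|y\|\le1$, and $y$ is $K$-Lipschitz in $W$. On the event (2),

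$$y=A^{-1}e_1,\qquad Wy=ay-b,\qquad\partial_Xy=RXy.$$

Let $X_1,X_2,\dots$ be the measurements, and define

$$m_t=\mathbb E_ty,\qquad\Sigma_t=\mathrm{Cov}_t(y),\qquad v_t=\mathrm{tr}\,\Sigma_t,\qquad W_t=\mathbb E_tW,$$

$$P_t=\frac2d\sum_{i\le t}X_i^2,\qquad\Pi_t=\Big(1+\frac1d\Big)I-P_t,\qquad S_t=\langle m_t,\Pi_tm_t\rangle.$$

For any orthonormal basis of $\mathbb S^d$ and any symmetric $Y$,

$$\sum_XXYX=\tfrac12\big((\mathrm{tr}\,Y)I+Y\big).\tag{9}$$

Hence $0\preceq P_t,\Pi_t\preceq2I$. Also $\mathrm{tr}\,P_t=\mathbb E\|W_t\|_F^2=2t/d$.

Call a random variable *negligible* if its expected absolute value is $O(d^{-1/3})$. Write $\approx$ and $\lessapprox$ for relations that hold up to a negligible term. The complement of (2) contributes only negligible terms below.

The posterior is Gaussian, so the Poincaré inequality gives $\Sigma_t\preceq(2K^2/d)I$. For $t\le T$ it follows that

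$$K\sqrt{\langle P_t,\Sigma_t\rangle}+\mathbb E|\langle W_t,\Sigma_t\rangle|=O(K^2\sqrt{k/d})=O(d^{-1/3}).\tag{10}$$

The same inequality gives $\|y\|^2\approx\mathbb E\|y\|^2$ and $\mathrm{Var}(\mathrm{tr}R/d)\le2K^4/d^2$.

**Step 1: the mean resolvent.** Put $\bar\rho=\mathbb E\,\mathrm{tr}R/d$ and $\rho=1-\gamma$. Gaussian integration by parts and (9) give the standard equation

$$a\bar\rho-1\approx\mathbb E\,\mathrm{tr}(WR)/d\approx\mathbb E[(\mathrm{tr}R)^2+\mathrm{tr}R^2]/d^2\approx\bar\rho^2.$$

So $(\rho-\bar\rho)(\rho^{-1}-\bar\rho)=O(d^{-1/3})\le\gamma^2$. This implies $\bar\rho\ge1-2\gamma$, and therefore $a-2\bar\rho\le5\gamma$.

**Step 2: $S_t\lessapprox25\gamma v_t$.** Let $e=y-m_t$. Define

$$\mathcal B(u,w)=\frac2d\sum_X\langle Xu,RXw\rangle,$$

where $X$ runs over an orthonormal basis of the unmeasured subspace. Conditional Gaussian integration by parts gives

$$\mathbb E_t\langle e,(W-W_t)y\rangle\approx\mathbb E_t[\mathcal B(y,y)+\mathcal B(e,y)]=\mathbb E_t[\mathcal B(m_t,m_t)+\mathcal B(3m_t+2e,e)].$$

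Since $Wy=ay-b$ on (2), the left side is $\approx av_t-\langle W_t,\Sigma_t\rangle\approx av_t$. On the right, $\mathcal B(m_t,m_t)\ge S_t/5$. For $u=3m_t+2e$, identity (9) gives

$$\mathcal B(u,e)=\frac{\mathrm{tr}R}{d}\langle u,e\rangle+\frac{\langle u,Re\rangle}{d}-\frac2d\sum_{i\le t}\langle X_iu,RX_ie\rangle.$$

The second term is $O(K/d)$. The third has absolute value at most $K\sqrt{\langle u,P_tu\rangle\langle e,P_te\rangle}$, which is negligible by (10). Hence $\mathbb E_t\mathcal B(u,e)\approx2\bar\rho v_t$. We conclude that $S_t/5\lessapprox(a-2\bar\rho)v_t\le5\gamma v_t$.

**Step 3: one block of measurements.** Let $t=s+\lfloor d/16\rfloor$ and $\Delta=m_t-m_s$. Given the first $s$ answers, $\Delta$ has mean zero and covariance at most $\Sigma_s$. So $\langle\Delta,m_s\rangle$, $\langle\Delta,\Pi_sm_s\rangle$ and $\langle\Delta,P_s\Delta\rangle$ are negligible. Using $v_t=\mathbb E_t\|y\|^2-\|m_t\|^2$, we obtain

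$$v_s-v_t\approx\|\Delta\|^2\approx\langle\Delta,\Pi_sm_t\rangle,\qquad\langle m_t,\Pi_sm_t\rangle\approx S_s+\|\Delta\|^2.$$

The matrix $Q=\Pi_s-\Pi_t$ satisfies $0\preceq Q\preceq\Pi_s$ and $\|Q\|\le\mathrm{tr}\,Q\le1/8$. Young's inequality gives

$$\langle\Delta,\Pi_tm_t\rangle\le\tfrac14\|\Delta\|^2+2S_t,\qquad\langle\Delta,Qm_t\rangle\le\tfrac18\|\Delta\|^2+\tfrac14\langle m_t,\Pi_sm_t\rangle.$$

Adding these yields $\frac38\|\Delta\|^2\lessapprox2S_t+\frac14S_s$. By Step 2 and $v_t\lessapprox v_s$, we get $\|\Delta\|^2\lessapprox150\gamma v_s$. Thus

$$(1-150\gamma)v_s\lessapprox v_t.\tag{11}$$

**Step 4: iteration.** We have $S_0\ge\|m_0\|^2\ge\|b\|^2/25$. Step 2 then gives $v_0=\Omega(\gamma^3)=\Omega(d^{-3/40})$.

Apply (11) to all $k$ blocks. The total factor is $(1-150\gamma)^k\ge d^{-1/20}$, and the accumulated error has expected absolute value $O(kd^{-1/3})=O(d^{-0.3})$. By Markov's inequality, $v_T\ge d^{-1/5}$ with probability $1-o(1)$ as $d\to\infty$, uniformly over algorithms.

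Given the answers, $\|y-\hat y\|$ has second moment at least $v_T$. By the Poincaré inequality, its variance is at most $2K^2/d=O(d^{-0.9})$. Chebyshev's inequality gives

$$\|y-\hat y\|\ge\tfrac12d^{-1/10}>1/(\kappa d)$$

with probability $1-o(1)$. Since $d\ge C^{20}$, the success probability is below $3/5$ for large $C$. Finally, $T=\Omega(d\sqrt\kappa\log d)$. ∎
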